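# From Known to Hidden Symmetry: High-Dimensional Estimation and Recovery of Colored Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a $p$-dimensional Gaussian vector whose precision matrix is invariant under an unknown permutation group. For every group and every sample size $n$, we determine the minimax squared Frobenius risk, up to constants that depend only on a spectral bound. The rate is an explicit function of the orbits and the irreducible constituents of the group. A single penalized likelihood estimator attains it for all groups at once, and the lower bound holds even if the group is revealed up to a relabeling of the variables. In particular, not knowing the symmetry costs at most order $p\log p/n$. For transitive groups, under a rigidity condition, order $\log p$ observations are necessary and sufficient to recover the group exactly. This requires no sparsity, no irrepresentability condition and no gap between the values of the entries. The rigidity condition holds for all but an exponentially small fraction of the well-conditioned stationary fields on any finite abelian group.

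## 1. Introduction

Symmetry, like sparsity, can make a precision matrix estimable from far fewer observations than variables. If the law of a Gaussian vector is invariant under a group of permutations, its precision matrix is constant on the orbits of pairs of indices. Such models go back to Andersson (1975) and form the RCOP class among the colored graphical models of Højsgaard and Lauritzen (2008). Shah and Chandrasekaran (2012) quantified the gain when the group is known.

When the equality constraints are unknown, they must be learned from the data. One approach uses convex penalties that fuse entries (Gao and Massam, 2015; Hejný et al., 2026). Graczyk, Kołodziejek, Nakashima and Wilczyński (2025) gave a pattern-recovery theory for polyhedral atomic norms and proposed tailoring the penalty to the target pattern. Their guarantees require an irrepresentability condition, together with a sampling error too small to merge two clusters. A second approach searches over groups. Graczyk, Ishi, Kołodziejek and Massam (2022) developed a Bayesian procedure of this kind, whose search in large dimension is confined to cyclic groups.

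Neither approach determines how much data is needed to exploit an unknown symmetry. Counting groups is discouraging. The symmetric group $\mathfrak S_p$ has $2^{\Theta(p^2)}$ subgroups (Pyber, 1993), so selecting one appears as costly as estimating an unstructured matrix. We show that the true cost is much smaller, and we compute it for every group.

### 1.1. Problem setup

Let $p\ge2$, fix $\kappa>1$, and put
$$
\Theta=\{K\in\mathrm{Sym}(p):\ \kappa^{-1}I\preceq K\preceq\kappa I\}.
$$
We observe $n\ge1$ independent copies of $X\sim N(0,\Sigma^*)$, where $K^*=(\Sigma^*)^{-1}\in\Theta$. The sample covariance matrix is $\hat\Sigma=n^{-1}\sum_iX^{(i)}(X^{(i)})^\top$.

We identify permutations with permutation matrices and write $K^\pi=\pi K\pi^\top$. For $G\le\mathfrak S_p$, let
$$
\mathcal Z_G=\{K\in\mathrm{Sym}(p):K^g=K\ \text{for all } g\in G\},\qquad
\Theta_G=\Theta\cap\mathcal Z_G,\qquad
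\Theta_{[G]}=\bigcup_{\pi\in\mathfrak S_p}\Theta_{\pi G\pi^{-1}}.
$$
The minimax risk over $\mathcal C\subset\Theta$ is
$$
R_n(\mathcal C)=\inf_{\tilde K}\sup_{K^*\in\mathcal C}\mathbb E\|\tilde K-K^*\|_F^2 .
$$
Thus $R_n(\Theta_G)$ is the risk when $G$ is known, and $R_n(\Theta_{[G]})$ is the risk when $G$ is known only up to relabeling. Inversion is bi-Lipschitz on $\Theta$, so all rates below also hold for estimating $\Sigma^*$.

We write $\|\cdot\|$ for the operator norm and $\langle A,B\rangle=\mathrm{tr}(AB)$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $\kappa$.

### 1.2. Examples of symmetries and rates

The following rates are special cases of Theorem 3.1.

| Symmetry | Group known | Group unknown |
|---|---|---|
| All permutations | $1/n$ | $1/n$ |
| Permutations within and of $b\ge2$ equal blocks | $1/n$ | $\min\{b,\ p\log b/n\}$ |
| Row and column permutations of a square array | $1/n$ | $\min\{\sqrt p,\ p\log p/n\}$ |
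| Cyclic shifts | $p/n$ | $\min\{p,\ p\log p/n\}$ |
| One permutation with $t$ cycles of equal length | $\min\{p,\ pt/n\}$ | $\min\{p,\ p(t+\log p)/n\}$ |

The first three models all have bounded dimension. Their rates separate only when the group is hidden.

### 1.3. Contributions of the paper

*The minimax rate for every group.* Theorem 3.1 gives matching upper and lower bounds with no restriction on $G$, $n$ or $p$. The estimator receives no information about $G$, and it also adapts to approximate symmetry.

*The number of symmetry patterns.* The subgroups of $\mathfrak S_p$ induce only $2^{\Theta(p\log p)}$ colorings (Lemma 2.3). On the logarithmic scale, this is the same order as for cyclic groups alone.

*Exact recovery from order $\log p$ observations.* Theorem 3.4 recovers the symmetry group of a rigid matrix at the optimal order of sample size. By Theorem 3.5, this covers typical stationary fields whose coordinates have been shuffled.

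These results are statistical. Our estimators search over exponentially many models, and we make no claim about polynomial-time computation.

### 1.4. Structure of the paper

Section 2 introduces the invariants that enter the rate. Section 3 states the theorems and compares them with earlier work. Section 4 derives the minimax and recovery theorems from a few lemmas. The Appendix contains the remaining proofs.

## 2. Preliminaries

### 2.1. Invariant matrices

Under $G$, the space $\mathbb R^p$ splits orthogonally into isotypic components,
$$
\mathbb R^p\cong\bigoplus_j\mathbb R^{r_j}\otimes U_j .
$$
Here the $U_j$ are inequivalent real irreducible representations, $k_j=\dim U_j$, and $r_j\ge1$ is the multiplicity. Every matrix commuting with $G$ preserves these components. On the $j$th component, $\mathcal Z_G$ acts as the $r_j\times r_j$ Hermitian matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$ (Andersson, 1975). Hence
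$$
\tfrac12\sum_jr_j^2\le\dim\mathcal Z_G\le2\sum_jr_j^2. \tag{1}
$$

### 2.2. Effective rank of an orbit

Let $O\subset[p]=\{1,\dots,p\}$ be an orbit of $G$.

**Definition 2.1.** An irreducible subspace $U\subset\mathbb R^O$ is *dominant* if $\dim U>|O|/2$ and its type has multiplicity one in $\mathbb R^p$. Let $V_O$ be the orthogonal complement in $\mathbb R^O$ of the dominant subspace, or $V_O=\mathbb R^O$ if there is none. The *effective rank* and the *leverage* of $O$ are
$$
\rho_O=\dim V_O,\qquad \ell_O=\rho_O/|O|.
$$

Since $p\ge2$, a dominant subspace is never the trivial representation. Therefore $\mathbf 1_O\in V_O$ and $p\ell_O\ge1$. The orthogonal projection $P_O$ onto $V_O$ lies in $\mathcal Z_G$, and its diagonal entries on $O$ all equal $\ell_O$.

We call $O$ *exceptional* if $p\ell_O<2$. This forces $\rho_O=1$ and $|O|>p/2$, so only the largest orbit can be exceptional.

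**Lemma 2.2.** *Each orbit $O$ has a $G$-invariant partition into $b_O$ cells of equal size, with $\rho_O\le b_O\le\rho_O^2$, such that every vector of $V_O$ is constant on each cell.*

### 2.3. Number of symmetry patterns

The *pattern* of $H\le\mathfrak S_b$ is the partition of $[b]^2$ into $H$-orbits. It determines the algebra of matrices commuting with $H$, and hence also the isotypic components of $\mathbb R^b$. Let $\mathcal N(b)$ be the number of patterns, with $\mathcal N(0)=1$.

**Lemma 2.3.** *For $b\ge2$, we have $\log\mathcal N(b)\asymp b\log b$, with absolute constants.*

The proof follows the scheme by which Pyber (1993) counts subgroups; a bound of the same order for minimally transitive groups is also attributed to him. One of the cited inputs depends on the classification of finite simple groups.

### 2.4. Rigidity

Let $\mathrm{Aut}(K)=\{\pi:K^\pi=K\}$, and let $d(\pi,\pi')=|\{i:\pi(i)\ne\pi'(i)\}|$ be the Hamming distance. An arbitrarily small perturbation of $K$ can change $\mathrm{Aut}(K)$, so exact recovery needs some separation.

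**Definition 2.4.** Let $0<\delta\le1$. A matrix $K\in\Theta$ is *$\delta$-rigid* if $G=\mathrm{Aut}(K)$ is transitive, every non-identity element of $G$ moves at least $\delta p$ points, and
$$
\|K^\pi-K\|_F^2\ge\delta\min_{g\in G}d(\pi,g)\qquad\text{for all }\pi\in\mathfrak S_p. \tag{2}
$$

The set $\mathcal R_\delta$ of $\delta$-rigid matrices is compact and invariant under relabeling. Condition (2) sums over whole rows, so it allows individual entries to be small and close to one another.

## 3. Main results

### 3.1. Setting and notation

For $F\subset[p]$, put $m=\min\{|F|,p-|F|\}$ and $L(F)=2+m\log(e^2p/m)$. Expressions of the form $0\log(a/0)$ are read as zero. Since $\binom pm\le(ep/m)^m$,
$$
\sum_Fe^{-L(F)}\le2e^{-2}\sum_{m\ge0}e^{-m}<0.43 .
$$
We use two kinds of linear models $\mathcal M\subset\mathrm{Sym}(p)$, each with a weight $L_{\mathcal M}$.

*Cell models.* Choose:

- a set $F\subset[p]$;
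- disjoint nonempty cells $J_1,\dots,J_b\subset[p]$, with $b\ge0$;
- the pattern of a group $H\le\mathfrak S_b$;
- a sum $W$ of some of the isotypic components of $\mathbb R^b$ under $H$.

Embed $\mathbb R^b$ in $\mathbb R^p$ by $e_i\mapsto\mathbf 1_{J_i}/\sqrt{|J_i|}$. The model is spanned by the diagonal matrices that are constant outside $F$ and by the symmetric $H$-invariant operators on $W$, extended by zero. Its weight is
$$
L(F)+\sum_{i=1}^bL(J_i)+\log\mathcal N(b)+b\log2 .
$$

*Colored graph models.* Choose the pattern of a subgroup of $\mathfrak S_p$ and $q\ge1$ of its orbits on unordered pairs, diagonal pairs included. The model is spanned by their indicator matrices. Its weight is $\log\mathcal N(p)+q(2+2\log p)$.

These weights satisfy
$$
\sum_{\mathcal M}e^{-L_{\mathcal M}}\le\sum_{b\ge0}0.43^{b+1}+\sum_{q\ge1}e^{-2q}<1 .
$$
Define $\mathrm{pen}(K)=\min\{\dim\mathcal M+L_{\mathcal M}:K\in\mathcal M\}$ and
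$$
\hat K\in\operatorname*{arg\,min}_{K\in\Theta}\Big\{\mathrm{tr}(\hat\Sigma K)-\log\det K+\frac{C_0}{n}\,\mathrm{pen}(K)\Big\}, \tag{3}
$$
where $C_0=C_0(\kappa)$ is the constant of Lemma 4.1.

### 3.2. Main Theorem

For $G\le\mathfrak S_p$, let $s$ be the number of points outside a largest orbit. Put $\psi_n(G)=\psi_1+\psi_2+\psi_3$, where
$$
\psi_1=\sum_j\min\Big\{k_jr_j,\frac{r_j^2}{n}\Big\},\qquad
\psi_2=\sum_O\min\Big\{\rho_O,\frac{|O|\log(p\ell_O)}{n}\Big\},\qquad
\psi_3=\min\Big\{s,\frac sn\log\frac{ep}s\Big\}.
$$
Note that $\psi_1\ge1/n$.

**Theorem 3.1.** *For every $p\ge2$, $n\ge1$ and $K^*\in\Theta$, the estimator (3) satisfies*
$$
\mathbb E\|\hat K-K^*\|_F^2\le C\min_{G\le\mathfrak S_p}\Big\{\min_{K\in\mathcal Z_G}\|K-K^*\|_F^2+\psi_n(G)\Big\}. \tag{4}
$$
*Moreover, for every $G\le\mathfrak S_p$,*
$$
R_n(\Theta_{[G]})\asymp\psi_n(G),\qquad R_n(\Theta_G)\asymp\psi_1 .
$$

The term $\psi_1$ is the cost of estimating the parameters. The terms $\psi_2$ and $\psi_3$ are the costs of locating the variables in the off-diagonal and diagonal parts of the pattern. Since (3) does not use $G$, learning the structure of the group costs no more, in order, than learning the labels.

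**Corollary 3.2.** *Let $K^*\in\Theta_G$.*

1. *We have $\mathbb E\|\hat K-K^*\|_F^2\le C\{R_n(\Theta_G)+p\log p/n\}$.*
2. *If $G$ is transitive with effective rank $\rho$, then $\psi_n(G)\asymp1/n+\min\{\rho,\ p\log\rho/n\}$.*
3. *If the nonzero entries of $K^*$ form $q$ orbits of unordered pairs, then $\mathbb E\|\hat K-K^*\|_F^2\le C(p+q)\log p/n$.*

When $n/\log p\to\infty$, part 1 shows that the worst-case risk per variable of $\hat K$ tends to zero whenever that of an oracle knowing $G$ does. By part 2, this holds for every transitive group.

**Remark 3.3.** A small number of colors is not enough for such a result. The matrices in $\Theta$ with unit diagonal and off-diagonal entries of one common absolute value have at most three colors. Their minimax risk is of order $\min\{p,p^2/n\}$, the same as that of $\Theta$; see Step 1 in Section 4.3.

### 3.3. Exact pattern recovery

Given $\delta$, split the sample into two halves and proceed as follows.

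1. Compute $\hat K$ from the first half, and let $\tilde K$ be a point of $\mathcal R_\delta$ nearest to it in Frobenius norm.
2. Let $\hat\Sigma'$ be the sample covariance matrix of the second half. Let $\hat\sigma$ minimize $\mathrm{tr}(\hat\Sigma'\tilde K^\pi)$ over the permutations $\pi$ that move at most $\delta p/4$ points.
3. Return $\hat G=\mathrm{Aut}(\tilde K^{\hat\sigma})$.

**Theorem 3.4.** *If $K^*\in\mathcal R_\delta$ and $n\ge C\delta^{-2}\log p$, then*
$$
\mathbb P\big(\hat G=\mathrm{Aut}(K^*)\big)\ge1-1/p .
$$
*Conversely, let $K\in\mathcal R_\delta$ with $\delta p>6$. For every estimator of the group, there is a relabeling $K^*$ of $K$ at which it is correct with probability at most $Cn/\log p$.*

Thus, for fixed $\delta$, the sample size needed for exact recovery has order $\log p$. The next theorem shows that rigidity with fixed $\delta$ is typical for stationary fields.

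**Theorem 3.5.** *There is $\delta=\delta(\kappa)>0$ with the following property. Let $\mathbb A$ be any abelian group of order $p$, acting on itself by translations, and let $K$ be uniformly distributed on $\Theta_{\mathbb A}$. With probability at least $1-Ce^{-cp}$, the matrix $K$ is $\delta$-rigid and*
$$
\mathrm{Aut}(K)=\{x\mapsto\pm x+z:\ z\in\mathbb A\}.
$$

Almost surely, two entries of such a matrix are equal exactly when they lie in the same orbit of this group. Hence order $\log p$ observations reveal every equality among the entries, although $\mathbb A$, the labeling and the spectrum are all unknown.

### 3.4. Comparison with previous results

The matrices in Theorem 3.5 are dense and have at least $p/2$ colors. Their rows have norm at most $\kappa$, so two colors have values within $O(p^{-3/2})$ of each other. For SLOPE with strictly decreasing weights and the maximum norm as auxiliary norm, the pattern-stability threshold of Graczyk et al. (2025) is therefore $O(p^{-3/2})$. Their sufficient sample size is then at least of order $p^3$, even when irrepresentability holds.

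The two theories have different scopes. A SLOPE pattern also records the signs and the order of the clusters, which we do not recover. Rigidity fails for the sparse cycle with fixed $\delta$, because reversing an arc changes only boundedly many entries. Theorem 3.1 applies to that model without any such condition.

For the graphical lasso, Rothman et al. (2008) obtained squared Frobenius error of order $(p+e)\log p/n$, where $e$ is the number of edges. Corollary 3.2 replaces edges by orbits of edges under an unknown group.

A labeling cost is familiar in block models. It appears in graphon estimation (Gao, Lu and Zhou, 2015) and in variable clustering (Bunea et al., 2016), and the second row of the table in Section 1.2 is its analogue here. Han, Rigollet and Stepaniants (2023) study a single unknown permutation relating two covariance matrices. In regression, Soleymani et al. (2026) attain the known-group rate for an unknown subgroup of a given finite group. Theorem 3.1 shows that, uniformly in the dimension, this is in general impossible for precision matrices. We know of no earlier minimax result for covariance models invariant under an arbitrary unknown permutation group.

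## 4. Roadmap to the Proofs

We use two standard facts. First, for $K,K'\in\Theta$, Taylor's formula gives
$$
\frac{\|K'-K\|_F^2}{2\kappa^2}\le\langle K^{-1},K'-K\rangle-\log\frac{\det K'}{\det K}\le\frac{\kappa^2}{2}\|K'-K\|_F^2. \tag{5}
$$
The middle expression is twice the Kullback–Leibler divergence $\mathrm{KL}(N(0,K^{-1})\,\|\,N(0,K'^{-1}))$.

Second, for $D\in\mathrm{Sym}(p)$ and $y>0$, the deviation inequality for Gaussian quadratic forms (Boucheron, Lugosi and Massart, 2013, Example 2.12) gives
$$
\mathbb P\Big(\langle\hat\Sigma-\Sigma^*,D\rangle>2\kappa\big(\|D\|_F\sqrt{y/n}+\|D\|\,y/n\big)\Big)\le e^{-y}. \tag{6}
$$

The lemmas of this section are proved in Appendix A.2.

### 4.1. Model selection and approximation

The first lemma is a model selection inequality of the type developed by Barron, Birgé and Massart (1999).

**Lemma 4.1.** *There is $C_0=C_0(\kappa)$ such that the following holds for every finite family of linear models with $\sum e^{-L_{\mathcal M}}\le1$. For $K^*,K_0\in\Theta$ and $x>0$, with probability at least $1-e^{-x}$,*
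$$
\|\hat K-K^*\|_F^2\le C\Big(\|K_0-K^*\|_F^2+\frac{\mathrm{pen}(K_0)+x}{n}\Big).
$$

The second lemma discards the parts of an invariant matrix that cannot be learned at sample size $n$ and describes the rest by a cell model.

**Lemma 4.2.** *For every $G$ and $K\in\Theta_G$, there is $K_0\in\Theta$ such that*
$$
\|K_0-K\|_F^2+\mathrm{pen}(K_0)/n\le C\psi_n(G).
$$

### 4.2. Sub-Gaussian priors

All the lower bounds come from priors whose fluctuations are sub-Gaussian at the noise level. The first lemma is a form of the classical rate-distortion argument.

**Lemma 4.3.** *Let $M$ be a random symmetric matrix with finitely many values, such that $\|M\|\le1$ and $\|M\|_F^2\le C_1v$. Suppose that $I+\theta M\in\mathcal C$ for all $0<\theta\le1-1/\kappa$. Let $Y$ be the image of $M-\mathbb EM$ under a linear contraction into a Euclidean space, and suppose that*
$$
\mathbb E|Y|^2\ge v,\qquad \mathbb Ee^{\langle a,Y\rangle}\le e^{C_1|a|^2/n}\quad\text{for all }a. \tag{7}
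$$
*Then $R_n(\mathcal C)\ge c(\kappa,C_1)\,v$.*

**Lemma 4.4.** *Let $u_1,\dots,u_m$ be vectors with mean $\bar u$, such that $m^{-1}\sum_i\exp(n\langle u_i,e\rangle^2)\le4$ for every unit vector $e$. For uniform $\pi\in\mathfrak S_m$, the array $Y=(u_{\pi(i)}-\bar u)_{i\le m}$ satisfies the second condition in (7) with an absolute constant.*

For a symmetric matrix $M$, let $\mu_j$ be the mean of the off-diagonal entries in column $j$, and put
$$
\mathrm{var}(M)=\sum_j\sum_{i\ne j}(M_{ij}-\mu_j)^2 .
$$

**Lemma 4.5.** *Let $p\ge3$ and $M\in\mathcal Z_G$, with $\|M\|\le1$ and $\mathrm{var}(M)\ge\|M\|_F^2/16$. Suppose that*
$$
\frac1p\sum_{i=1}^p\exp\big(n(Me)_i^2\big)\le2\quad\text{for every unit vector }e. \tag{8}
$$
*Then $R_n(\Theta_{[G]})\ge c\|M\|_F^2$.*

### 4.3. Proof of Theorem 3.1 and Corollary 3.2

*Upper bounds.* The projection of $K^*$ onto $\mathcal Z_G$ is its average over $G$, which lies in $\Theta_G$. Apply Lemma 4.2 to this average and integrate the tail bound of Lemma 4.1. This proves (4). Since $\psi_n$ is invariant under conjugation, it also gives $R_n(\Theta_{[G]})\le C\psi_n(G)$.

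For known $G$, let $E$ be the projection onto the isotypic components with $r_j\le nk_j$. Apply Lemma 4.1 to the single model $\mathbb RI+E\mathcal Z_GE$, with $K_0=EK^*E+I-E$. By (1), $R_n(\Theta_G)\le C\psi_1$.

It remains to prove a lower bound for each term separately.

*Step 1: the term $\psi_1$.* Let the $N_j$ be independent symmetric $r_j\times r_j$ matrices of independent signs, each conditioned on $\|N_j\|\le C_2\sqrt{r_j}$. For a suitable absolute constant $C_2\ge1$, this event has probability at least $1/2$ (Vershynin, 2018, Corollary 4.4.8). It is invariant under $N_j\mapsto-N_j$. Hence, for symmetric $a$,
$$
\mathbb Ee^{\langle a,N_j\rangle}=\mathbb E\cosh\langle a,N_j\rangle\le1+2\big(e^{\|a\|_F^2}-1\big)\le e^{2\|a\|_F^2}.
$$
Put $\tau_j^2=\min\{1,r_j/(nk_j)\}$ and
$$
M=\bigoplus_j\frac{\tau_j}{C_2\sqrt{r_j}}\,N_j\otimes I_{k_j}\in\mathcal Z_G .
$$
Then $\|M\|\le1$, $\mathbb EM=0$ and $\|M\|_F^2=\psi_1/C_2^2$. Because $\tau_j^2k_j/r_j\le1/n$, Lemma 4.3 applies with $Y=M$. It gives $R_n(\Theta_{[G]})\ge R_n(\Theta_G)\ge c\psi_1$.

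The same argument, with one $p\times p$ sign matrix having zero diagonal, proves the lower bound in Remark 3.3.

*Step 2: the term $\psi_3$.* Assume $s\ge1$. If a largest orbit has at least $p/3$ points, let $J$ be its complement. Otherwise let $J$ be a union of orbits with $p/3\le|J|\le2p/3$. In both cases,
$$
s/3\le|J|\le2p/3,\qquad |J|\log(p/|J|)\ge c\,s\log(ep/s).
$$
Put $\tau^2=\min\{1,\log(p/|J|)/n\}$ and $u_i=\tau\mathbf 1_J(i)$. Then $p^{-1}\sum_ie^{nu_i^2}\le2$.

Let $M=\mathrm{diag}(u_{\pi(i)})$ with $\pi$ uniform, and let $Y$ be its centered diagonal. The matrix $M$ is invariant under a conjugate of $G$, and
$$
|Y|^2=\tau^2|J|(1-|J|/p)\ge\|M\|_F^2/3\ge c\psi_3 .
$$
Lemmas 4.4 and 4.3 give $R_n(\Theta_{[G]})\ge c\psi_3$.

If $p\le64$, then $\psi_2\le C/n\le C\psi_1$ and the proof is complete. Assume from now on that $p>64$. An exceptional orbit contributes at most $\min\{1,s/n\}\le\psi_3$ to $\psi_2$, so it can be ignored.

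*Step 3: orbits with a dominant subspace.* Summing over the non-exceptional orbits of this kind, put
$$
M=\sum_O\tau_OP_O,\qquad\tau_O^2=\min\Big\{1,\frac{\log(p\ell_O)}{n\ell_O}\Big\}.
$$
Then $\|M\|\le1$, and $\|M\|_F^2$ equals the contribution of these orbits to $\psi_2$.

For a unit vector $e$, let $x=\sum_OP_Oe$. We have $|x|\le1$, and $x_i^2\le\ell_O$ for $i\in O$. By convexity of the exponential,
$$
\exp\big(n(Me)_i^2\big)\le(p\ell_O)^{x_i^2/\ell_O}\le1+px_i^2 .
$$
The other coordinates of $Me$ vanish, so (8) holds.

In a column of $P_O$ indexed by a point of $O$, the off-diagonal entries have sum $1-\ell_O$ and sum of squares $\ell_O(1-\ell_O)$. Since $\ell_O<1/2$ and $p\ell_O\ge2$, this column contributes
$$
\tau_O^2\,\frac{(1-\ell_O)(p\ell_O-1)}{p-1}\ge\frac{\tau_O^2\ell_O}{4}
$$
to $\mathrm{var}(M)$. Thus $\mathrm{var}(M)\ge\|M\|_F^2/4$, and Lemma 4.5 applies.

*Step 4: orbits without a dominant subspace.* Let $p_0$ be their total size and put $\tau^2=\min\{1,\log p/n\}$. They contribute $p_0\tau^2$ to $\psi_2$. If $1\le p_0\le64$, then $G$ is intransitive and $p_0\tau^2\le64\psi_3$. Assume $p_0>64$.

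Decompose each $\mathbb R^O$ orthogonally into irreducible subspaces, and mark those that lie in orbits without a dominant subspace. Define $N\in\mathcal Z_G$ on each type $j$ having a marked copy as follows.

- If $r_j=1$, let $N$ act on that copy as an independent random sign $\epsilon_j$.
- If $r_j\ge2$, list the marked copies, adding one unmarked copy if only one is marked. On their sum, let $N$ act as half the adjacency matrix of a path through the list, tensored with $I_{k_j}$.

Let $N$ vanish on the orthogonal complement. Then $\|N\|\le1$ and $\|N\|_F^2\le2p_0$.

Fix an orbit $O$ without a dominant subspace, and let $m_O$ be the total dimension of its constituents with $r_j=1$. The rows of $N$ indexed by $O$ have total squared norm at least $m_O+(|O|-m_O)/4$. The diagonal of $N$ is constant on $O$, with sum $\sum\epsilon_jk_j$ over these constituents. Each of them has $k_j\le|O|/2$, so
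$$
\mathbb E\sum_{i\in O}N_{ii}^2=\frac{\sum k_j^2}{|O|}\le\frac{m_O}2 .
$$
For some choice of signs, the off-diagonal part $N_{\rm off}$ therefore satisfies $\|N_{\rm off}\|_F^2\ge p_0/4$. As $\|N_{\rm off}\|\le2$,
$$
\mathrm{var}(N)=\|N_{\rm off}\|_F^2-\frac{|N_{\rm off}\mathbf 1|^2}{p-1}\ge\frac{p_0}4-8\ge\frac{p_0}8\ge\frac{\|N\|_F^2}{16}.
$$
Take $M=\tau N$. For a unit vector $e$ and $x=Ne$, we have $\exp(n\tau^2x_i^2)\le p^{x_i^2}\le1+px_i^2$, so (8) holds. Lemma 4.5 gives $R_n(\Theta_{[G]})\ge cp_0\tau^2$. This completes the proof of Theorem 3.1. ∎

*Proof of Corollary 3.2.* Part 1 follows from $\psi_2\le p\log p/n$ and $\psi_3\le p/n$. For transitive $G$, we have $s=0$, and Frobenius reciprocity gives $r_j\le k_j$. Hence $\sum_jr_j^2\le\rho+1$, which yields part 2. For part 3, $K^*$ belongs to a colored graph model, so $\mathrm{pen}(K^*)\le C(p+q)\log p$ by Lemma 2.3. Apply Lemma 4.1 with $K_0=K^*$. ∎

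### 4.4. Proof of Theorem 3.4

The first half of the sample identifies the group up to a relabeling of few points, by the following lemma.

**Lemma 4.6.** *Let $K,\tilde K\in\mathcal R_\delta$ satisfy $\|\tilde K-K\|_F^2\le\varepsilon p$, where $\varepsilon\le\delta^2/32$. Then there is a permutation $\sigma$, moving at most $\delta p/4$ points, such that*
$$
\mathrm{Aut}(\tilde K^\sigma)=\mathrm{Aut}(K),\qquad\|\tilde K^\sigma-K\|_F^2\le C\varepsilon p/\delta .
$$

*Sufficiency.* Let $G=\mathrm{Aut}(K^*)$. By Corollary 3.2, $\psi_n(G)\le Cp\log p/n$. Lemmas 4.1 and 4.2 then show that, with probability at least $1-p^{-p}$,
$$
\|\tilde K-K^*\|_F^2\le4\|\hat K-K^*\|_F^2\le Cp\log p/n .
$$
Condition on a first half for which this holds. Take $\sigma$ from Lemma 4.6 and put $B=\tilde K^\sigma$.

The matrices $B-K^*$ and $B^{-1}-\Sigma^*$ are invariant under the transitive group $G$. Within each of them, all rows therefore have the same norm. The squares of these norms are at most
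$$
\eta=C\log p/(\delta n).
$$
By enlarging the constant in the theorem, we can make $\eta/\delta$ smaller than any given constant.

The permutation $\sigma$ is admissible in the second step of the procedure. Every other admissible permutation has the form $\nu\sigma$, where $\nu$ moves $k$ points and $2\le k\le\delta p/2$. Non-identity elements of $G$ move at least $\delta p$ points, so $\min_{g\in G}d(\nu,g)=k$.

Put $D=B^\nu-B$. It is supported on $k$ rows and $k$ columns, and $\|D\|\le\kappa$. By (2),
$$
\|D\|_F\ge\sqrt{\delta k}-2\sqrt{2k\eta}\ge\tfrac12\sqrt{\delta k}.
$$
Since $\det B^\nu=\det B$, inequality (5) gives
$$
\langle\Sigma^*,D\rangle=\langle B^{-1},D\rangle+\langle\Sigma^*-B^{-1},D\rangle
\ge\frac{\|D\|_F^2}{2\kappa^2}-\sqrt{2k\eta}\,\|D\|_F\ge\frac{\|D\|_F^2}{4\kappa^2}.
$$
Apply (6) to $-D$ and the second half of the sample, with $y=cn\|D\|_F^2$ and $c$ small. We obtain
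$$
\mathbb P\big(\langle\hat\Sigma',D\rangle\le0\big)\le e^{-cn\delta k/4}\le p^{-3k}.
$$
At most $p^k$ permutations move exactly $k$ points. Hence $\hat\sigma=\sigma$, and so $\hat G=G$, outside an event of probability at most $p^{-p}+\sum_{k\ge2}p^{-2k}\le1/p$.

*Necessity.* Let $G=\mathrm{Aut}(K)$, and consider the matrices $K^{(1\,j)}$ for $2\le j\le p$. Their automorphism groups are distinct. Otherwise some 3-cycle $\nu$ would normalize $G$. For each $g\in G$, the element $\nu g\nu^{-1}g^{-1}\in G$ would then move at most $6<\delta p$ points, and so be the identity. The support of $\nu$ would be $G$-invariant, contradicting transitivity.

Each matrix $K^{(1\,j)}-K$ has rank at most $4$ and operator norm at most $\kappa$. By (5), the Kullback–Leibler divergence between the corresponding sample laws is at most $Cn$. Fano's inequality bounds the average probability of success by $(Cn+\log2)/\log(p-1)$. ∎

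## Appendix A. Proofs

### A.1. Proofs from Section 2

*Proof of Lemma 2.2.* Suppose first that $V_O$ is closed under pointwise products. It is then a unital subalgebra of $\mathbb R^O$, so it consists of the functions constant on the cells of a partition with $\rho_O$ cells. This partition is $G$-invariant, and its cells have equal size by transitivity.

Otherwise, the products of pairs of elements of $V_O$ span an invariant subspace strictly containing $V_O$. Since $\mathbb R^O/V_O$ is irreducible, this subspace is $\mathbb R^O$. Hence $|O|\le\rho_O^2$, and the partition into singletons has the required properties. ∎

*Proof of Lemma 2.3.* Distinct involutions generate groups with distinct patterns, which gives the lower bound. For the upper bound we use three published results.

- Every finite group is generated by two conjugate solvable subgroups (Aschbacher and Guralnick, 1982).
- The maximal solvable subgroups of $\mathfrak S_b$ form at most $2^{17b}$ conjugacy classes (Pyber, 1993).
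- A solvable subgroup of $\mathfrak S_b$ has order at most $24^{(b-1)/3}$ (Dixon, 1967).

We also use the following form of an observation of Babai, Luks and Seress (1997): every $S\le\mathfrak S_b$ contains $t=\lceil7\log b\rceil$ elements generating a group with the same pattern as $S$.

To prove it, let $S'\le S$, and call an $S'$-orbit on $[b]^2$ incomplete if it is not an $S$-orbit. Suppose there are $u$ incomplete orbits. The setwise stabilizer in $S$ of each is a proper subgroup. By averaging, some $g\in S$ fails to stabilize at least $u/2$ of them. Adjoining $g$ merges each of these with another orbit, leaving at most $3u/4$ incomplete orbits. Starting from the trivial group, $t$ steps suffice because $(3/4)^tb^2<1$.

Now write $H=\langle S,g\rangle$ with $S$ solvable. The pattern of $H$ is determined by $g$ and the pattern of $S$. It is therefore determined by $g$, a maximal solvable group containing $S$, and $t$ elements of that group. Consequently,
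$$
\mathcal N(b)\le b!\cdot b!\,2^{17b}\cdot24^{bt/3}\le e^{Cb\log b}.\qquad∎
$$

### A.2. Proofs from Section 4

*Proof of Lemma 4.1.* For each model $\mathcal M$, put $y_{\mathcal M}=2(\dim\mathcal M+1)+L_{\mathcal M}+x$. With $y=y_{\mathcal M}$, the threshold in (6) is a norm of $D$. Its unit sphere in $\mathcal M+\mathbb RK_0$ has a $1/2$-net with at most $5^{\dim\mathcal M+1}$ points. A union bound shows that, with probability at least $1-e^{-x}$,
$$
\langle\hat\Sigma-\Sigma^*,D\rangle\le4\kappa\big(\|D\|_F\sqrt{y_{\mathcal M}/n}+\|D\|\,y_{\mathcal M}/n\big)
$$
for all $\mathcal M$ and all $D\in\mathcal M+\mathbb RK_0$.

Take a model attaining $\mathrm{pen}(\hat K)$ and put $D=K_0-\hat K$, so that $\|D\|\le\kappa$. For a constant $C'=C'(\kappa)$, the right side is at most
$$
\frac{\|D\|_F^2}{8\kappa^2}+\frac{C'}n\big(\mathrm{pen}(\hat K)+1+x\big).
$$
By (3) and (5),
$$
\frac{\|\hat K-K^*\|_F^2}{2\kappa^2}+\frac{C_0}n\mathrm{pen}(\hat K)
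\le\frac{\kappa^2}2\|K_0-K^*\|_F^2+\frac{C_0}n\mathrm{pen}(K_0)+\langle\hat\Sigma-\Sigma^*,D\rangle .
$$
Choose $C_0=C'$. The claim follows from $\|D\|_F^2\le2\|\hat K-K^*\|_F^2+2\|K_0-K^*\|_F^2$ and $\mathrm{pen}(K_0)\ge1$. ∎

*Proof of Lemma 4.2.* A dominant subspace is both irreducible and a whole isotypic component. Hence $K$ acts on it as a scalar $c_O\in[\kappa^{-1},\kappa]$. Put $c_O=1$ for orbits without a dominant subspace. Let $\Delta$ be the diagonal matrix equal to $c_O$ on $O$, and let $P=\sum_OP_O$. Then $B=K-\Delta$ satisfies $B=PBP$ and $\|B\|\le\kappa$.

*The diagonal.* Let $O_1$ be a largest orbit. We distinguish two cases.

- (a) If $s\log(ep/s)\le ns$, put $F=[p]\setminus O_1$ and $\Delta_0=\Delta$.
- (b) Otherwise, put $F=\emptyset$ and $\Delta_0=c_{O_1}I$. In this case $\psi_3=s\ge1$.

In both cases $\Delta_0$ is constant outside $F$, and
$$
\|\Delta-\Delta_0\|_F^2+\frac{|F|+L(F)}n\le C\Big(\psi_3+\frac1n\Big). \tag{9}
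$$

*The approximation.* Retain a non-exceptional orbit if $|O|\log(p\ell_O)\le n\rho_O$. Retain an exceptional orbit in case (a) only. Let $P'$ be the sum of $P_O$ over the retained orbits, and let $E$ project onto the isotypic components with $r_j\le nk_j$.

Then $Q=EP'$ is an orthogonal projection with $Q\preceq P$. It commutes with $G$, $\Delta$ and $\Delta_0$. Define
$$
K_0=\Delta_0+Q(K-\Delta_0)Q=QKQ+(I-Q)\Delta_0 .
$$
The second expression shows that $K_0\in\Theta$. Moreover,
$$
K-K_0=(P-Q)B+QB(P-Q)+(I-Q)(\Delta-\Delta_0),
$$
and
$$
\mathrm{rank}(P-Q)\le\sum_{O\text{ not retained}}\rho_O+\sum_{r_j>nk_j}k_jr_j\le\psi_n(G).
$$
Together with (9), this gives $\|K-K_0\|_F^2\le C\psi_n(G)$.

*The model.* Let $J_1,\dots,J_b$ be the cells that Lemma 2.2 provides in the retained orbits. The group $G$ permutes them through some $H\le\mathfrak S_b$. The embedded copy of $\mathbb R^b$ is a $G$-invariant subspace containing the range of $P'$. Its image $W$ under $E$ is a sum of its isotypic components and contains the range of $Q$. Thus $K_0$ belongs to the corresponding cell model.

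Multiplicities in $W$ do not exceed those in $\mathbb R^p$. As in (1), the dimension of the model is at most
$$
|F|+1+2\sum_{r_j\le nk_j}r_j^2\le Cn\psi_n(G).
$$

*The weight.* In a retained non-exceptional orbit, the cell size $u=|O|/b_O$ satisfies
$$
2\le p\ell_O\le p/u\le(p\ell_O)^2
$$
by Lemma 2.2. Each of its cells therefore has $L(J_i)\ge\log p$, and
$$
\sum_{J_i\subset O}L(J_i)=2b_O+|O|\log(e^2p/u)\le8|O|\log(p\ell_O).
$$
A retained exceptional orbit is a single cell of weight $L(F)$. Hence $\sum_iL(J_i)\le8n\psi_2+L(F)$.

All cells but at most one have weight at least $\log p$, and every cell has weight at least $2$. Lemma 2.3 gives $\log\mathcal N(b)+b\log2\le C\sum_iL(J_i)$. With (9), we conclude that $\mathrm{pen}(K_0)\le Cn\psi_n(G)$. ∎

*Proof of Lemma 4.3.* Draw $K^*=I+\theta M$, and let $\tilde K$ be an estimator with finite risk. Let $\tilde Y$ be the image of $(\tilde K-I)/\theta-\mathbb EM$ under the contraction. Then $\|\tilde K-K^*\|_F^2\ge\theta^2|\tilde Y-Y|^2$.

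Put $t=n/(4C_1)$. For every fixed $a$, (7) gives
$$
\mathbb E\exp\big(t(|Y|^2-|Y-a|^2)\big)=e^{-t|a|^2}\,\mathbb Ee^{2t\langle a,Y\rangle}\le1 .
$$
Apply the Donsker–Varadhan inequality to the joint law of $M$ and the data, relative to the product of its marginals. It bounds $t\,\mathbb E(|Y|^2-|Y-\tilde Y|^2)$ by the mutual information between $M$ and the data.

Comparing each sample law with $N(0,I)^{\otimes n}$ and using (5), we see that this information is at most $n\kappa^2\theta^2C_1v/4$. Therefore
$$
\mathbb E|Y-\tilde Y|^2\ge v(1-\kappa^2C_1^2\theta^2).
$$
Take $\theta=\min\{1-1/\kappa,\ 1/(2\kappa C_1)\}$. ∎

*Proof of Lemma 4.4.* The standard characterizations of sub-Gaussian variables (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8) give $m^{-1}\sum_je^{\langle a,u_j-\bar u\rangle}\le e^{C|a|^2/n}$ for all $a$, with $C$ absolute. Carlen, Lieb and Loss (2006) proved that, for nonnegative functions $f_i$ on $[m]$,
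$$
\mathbb E\prod_{i=1}^mf_i(\pi(i))\le\prod_{i=1}^m\Big(\frac1m\sum_{j=1}^mf_i(j)^2\Big)^{1/2}.
$$
Apply this with $f_i(j)=e^{\langle a_i,u_j-\bar u\rangle}$. ∎

*Proof of Lemma 4.5.* Let $S\subset[p]$ have size $m=\lceil p/2\rceil$, and put $u_i=(M_{ij})_{j\notin S}$ for $i\in S$. For uniformly random $S$, and given $j\notin S$, the set $S$ is a simple random sample from $[p]\setminus\{j\}$. Unbiasedness of the sample variance gives
$$
\mathbb E\sum_{i\in S}|u_i-\bar u|^2=\frac{p-m}p\cdot\frac{m-1}{p-2}\,\mathrm{var}(M)\ge\frac{\mathrm{var}(M)}6 .
$$
Fix $S$ for which the sum is at least $\|M\|_F^2/96$.

Let $\pi$ be a uniform permutation of $S$ that fixes the other points. The $S\times S^c$ block of $M^\pi$ has rows $u_{\pi^{-1}(i)}$. By (8) and $m\ge p/2$, the vectors $u_i$ satisfy the hypothesis of Lemma 4.4. Apply Lemma 4.3 to $M^\pi$, taking restriction to this block as the contraction. ∎

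*Proof of Lemma 4.6.* Put $G=\mathrm{Aut}(K)$, $H=\mathrm{Aut}(\tilde K)$ and $\beta=4\varepsilon/\delta\le\delta/8$. For $h\in H$, we have $\|K^h-K\|_F^2\le4\varepsilon p$. By (2), there is $\phi(h)\in G$ with $d(h,\phi(h))\le\beta p$.

Distinct elements of $G$ are at distance at least $\delta p$. Since $d$ is bi-invariant, $d(\phi(hh'),\phi(h)\phi(h'))\le3\beta p$, so $\phi$ is a homomorphism. By rigidity of $\tilde K$, every $g\in G$ is within $\beta p$ of some $h\in H$, and then $\phi(h)=g$. Thus $\phi$ is onto.

We now use an averaging argument that is standard in the stability theory of group actions; see, for example, Becker and Chapman (2023). The matrix
$$
T=\frac1{|H|}\sum_{h\in H}\phi(h)h^{-1}
$$
is doubly stochastic, satisfies $\phi(h)T=Th$ for all $h\in H$, and has trace at least $(1-\beta)p$. Hence all but at most $2\beta p$ of its diagonal entries exceed $1/2$.

By transitivity of $H$, every column $j$ contains an entry exceeding $1/2$. It lies in a unique row $\sigma(j)$, and $\sigma$ is a permutation because the rows sum to one. It moves at most $2\beta p\le\delta p/4$ points. The relation $\phi(h)T=Th$ gives $\sigma h=\phi(h)\sigma$, so $\mathrm{Aut}(\tilde K^\sigma)=\sigma H\sigma^{-1}=G$.

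Finally, $\tilde K^\sigma-\tilde K$ has rank at most $4\beta p$ and operator norm at most $\kappa$. The triangle inequality gives the stated bound. ∎

### A.3. Proof of Theorem 3.5

We may assume that $p$ is large. The group $G=\{x\mapsto\pm x+z\}$ is transitive and preserves $K$. Its non-identity elements move at least $p/2$ points. It suffices to prove (2) with this group, since that inequality also implies $\mathrm{Aut}(K)=G$.

The eigenvalues of $K$ are indexed by the characters $\chi$ of $\mathbb A$. They agree at conjugate characters and are otherwise independent and uniform on $[\kappa^{-1},\kappa]$. Let $\xi_\chi$ be the centered eigenvalues and $v$ their variance. The matrix $\mathbb EK$ is scalar, and $K-\mathbb EK$ has entries $a(x-y)$, where $a(z)=p^{-1}\sum_\chi\xi_\chi\chi(z)$.

*Step 1: permutations near $G$.* For $x\ne x'$, Parseval's identity gives
$$
\sum_y\big(a(x-y)-a(x'-y)\big)^2=\frac1p\sum_\chi\xi_\chi^2\,|\chi(x)-\chi(x')|^2 .
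$$
The mean of this sum is $2v$. By Hoeffding's inequality, all these sums are at least $v$ with probability at least $1-Ce^{-cp}$.

For each unit vector $e$, the variable $\langle e,a\rangle$ is sub-Gaussian with variance proxy $C/p$. Take a union bound over supports of size $\lfloor\beta p\rfloor$ and $1/2$-nets of their unit spheres. For a small $\beta=\beta(\kappa)\in(0,1)$, we obtain with probability at least $1-Ce^{-cp}$ that
$$
\sum_{z\in J}a(z)^2\le v/8\qquad\text{whenever }|J|\le\beta p .
$$
On these two events, a permutation $\nu$ whose set $J$ of moved points has $|J|\le\beta p$ satisfies
$$
\|K^\nu-K\|_F^2\ge\sum_{x\in J}\sum_{y\notin J}\big(a(\nu x-y)-a(x-y)\big)^2\ge|J|\,v/2 .
$$
Since $K^{\nu g}=K^\nu$ for $g\in G$, inequality (2) holds for all $\pi$ within distance $\beta p$ of $G$, provided $\delta\le v/2$.

*Step 2: every other permutation changes many colors.* Call $\{\pm(x-y)\}$ the color of the ordered pair $(x,y)$, and put $\varepsilon=\beta^2/4$. Suppose that $\pi$ changes the color of fewer than $\varepsilon p^2$ pairs. Some point is then the first coordinate of fewer than $\varepsilon p$ of them. After composing with translations, we may assume that this point is $0$ and that $\pi(0)=0$. Thus $\pi x=\pm x$ for all but $\varepsilon p$ points.

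Let $J_\pm=\{x:\pi x=\pm x,\ 2x\ne0\}$. Every pair in $J_+\times J_-$ changes color, so one of these sets has at most $\sqrt\varepsilon\,p$ points. Hence $\pi$ is within $(\varepsilon+\sqrt\varepsilon)p\le\beta p$ of $G$.

It remains to show that, with high probability, no permutation changing the color of at least $\varepsilon p^2$ pairs has $\|K^\pi-K\|_F^2\le\delta p$. There are $p!$ permutations and at most $p$ random parameters, so we first reduce the number of events.

*Step 3: a small witness.* Suppose that such a $\pi$ exists. Put $\alpha=\sqrt p\,a$, viewed as a function on colors, and $\eta=\sqrt{2\delta/\varepsilon}$. Call $(x,y)$ a *coincidence* if it changes color and
$$
|\alpha(\pi x-\pi y)-\alpha(x-y)|\le\eta .
$$
By Markov's inequality, there are at least $\varepsilon p^2/2$ coincidences. Each difference $z=x-y$ arises from exactly $p$ pairs. Hence at least $\varepsilon p/4$ differences each arise from at least $\varepsilon p/4$ coincidences. For each such difference, at least $\varepsilon p/12$ of these coincidences are pairwise disjoint.

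Include each point in a set $S$ independently with probability $p^{-1/2}$. Each of these differences is realized by a coincidence in $S^2$ with probability at least $1-e^{-\varepsilon/12}\ge\varepsilon/24$. Also, $\mathbb P(|S|>2\sqrt p)\le e^{-\sqrt p/3}$. For large $p$, there is therefore a set $S$ with $|S|\le2\sqrt p$ whose coincidences realize at least $\varepsilon^2p/100$ differences.

Form a graph on the colors by joining the old and the new color of each coincidence in $S^2$. It has no loops and at least $\varepsilon^2p/200$ non-isolated vertices, so it contains a forest with $f\ge\varepsilon^2p/400$ edges. Along every edge, $\alpha$ changes by at most $\eta$.

The graph is determined by $S$, the restriction of $\pi$ to $S$, and a subset of $S^2$. It therefore belongs to a deterministic family of at most $(p^2+1)^{2\sqrt p}\,2^{4p}\le C^p$ graphs.

*Step 4: the probability of a witness.* The number of colors equals the number of classes $\{\chi,\bar\chi\}$. By Parseval's identity, the linear bijection from the independent eigenvalues to the values of $\alpha$ distorts Euclidean norms by a factor of at most $\sqrt2$. Thus $\alpha$ has a density bounded by $C^p$ and lies in a ball of radius $C\sqrt p$.

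Fix a graph in the family and a forest in it with $f\ge\varepsilon^2p/400$ edges. Root each tree, counting isolated colors as roots. Integrating over the non-root coordinates, from the leaves inward, contributes a factor of at most $(2\eta)^f$. The root coordinates range over a ball of radius $C\sqrt p$, whose volume is at most $C^p$ in any dimension.

Provided $2\eta\le1$, the probability that some witness exists is therefore at most
$$
C^p(2\eta)^{\varepsilon^2p/400}.
$$
This is at most $e^{-p}$ when $\delta=\delta(\kappa)\le\min\{v/2,1/2\}$ is small enough. Together with Steps 1 and 2, this proves (2) for all permutations. ∎
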